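\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ball}{\operatorname{ball}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On acute directions and differences of orbits\\ of nonexpansive mappings}
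\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Dao and Moursi asked which conditions on a nonexpansive mapping $T$
force $T^nx-T^ny$ to converge weakly. We call a direction acute if the
increments of $\Id-T$ along it stay uniformly away from being orthogonal to it.
For averaged mappings in finite dimensions, we prove convergence whenever the
non-acute directions contain no nontrivial continuum. No fixed point, ordinary
or generalized, is required. For each value of the minimal displacement vector,
we determine exactly which exceptional sets of directions can be tolerated.
A second principle gives weak convergence in every Hilbert space for
Douglas--Rachford and primal-dual operators built from affine operators and
finitely many scalar monotone operators.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
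\boxed{X\text{ is a real Hilbert space and }T\colon X\to X
\text{ is nonexpansive.}}
\end{equation}
Set $D:=\Id-T$, and let $v$ be the \emph{minimal displacement vector}, i.e.,
the element of least norm in the closed convex set
$\overline{\operatorname{ran}}\,D$. If $T$ has no fixed point, then its orbits
are unbounded. Nevertheless, each \emph{orbit difference}
\begin{equation}
(T^nx-T^ny)_\nnn
\end{equation}
is Fej\'er monotone with respect to $\{0\}$. Bauschke, Dao and Moursi
\cite{BDM} asked for conditions on $T$ that make all orbit differences converge
weakly. When $\Fix(v+T)\neq\varnothing$, this amounts to the weak convergence of
all sequences $(T^nx+nv)_\nnn$. They obtained convergence for affine mappings
with asymptotically regular linear part, for averaged mappings on $\RR$, and for
averaged mappings on $\RR^d$ such that $\Fix(v+T)$ is nonempty and of
co-dimension at most~$1$. Later work on inconsistent problems includes the
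convergence of Douglas--Rachford shadows when generalized solutions exist
\cite{BM17,BM21}, and the convergence of primal-dual iterates to a ray in linear
programming \cite{ADLL}.

\emph{We answer the question for averaged mappings on $\RR^d$ by a geometric
condition that involves no fixed point set, and we show that this condition is
the best possible one of its form.}

Call $p\neq0$ an \emph{acute direction} of $T$ if there is
$\gamma\in\left]0,1\right]$ such that
\begin{equation}\label{e:acute}
\scal{Dx-Dy}{x-y}\geq\gamma\,\|Dx-Dy\|\,\|x-y\|
\end{equation}
whenever $x-y\in\RR p$. The constant may depend on $p$ in any way. (With one
constant for all $p$, this is the much more restrictive $\delta$-monotonicity
studied in \cite{Kov}.) By a \emph{continuum} we mean a compact connected set
with more than one point. We prove that the orbit differences of an averaged
mapping on $\RR^d$ converge if its non-acute unit vectors contain no continuum.
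Conversely, for every continuum $K$ of unit vectors, some proximal mapping is
acute outside $\RR K$ and has a divergent orbit difference.
Theorem~\ref{t:main} gives the exact condition for each value of $v$.

Section~2 contains a weak convergence principle for Fej\'er monotone sequences.
Section~3 proves that our condition is sufficient, and confirms the conjecture
on two balls in \cite[Example~4.1]{BDM}. Section~4 proves that the condition is
sharp. Section~5 treats splitting methods in Hilbert space, as well as
problems P1 and P2 of \cite{BDM}. Section~6 lists some open problems.

We write $\Sph$ for the unit sphere and $\ball(x;r)$ for a closed ball. Other
notation is as in \cite{BC}.

\section{Fej\'er monotonicity}

As in \cite{BDM}, the connectedness of cluster sets plays a central role.

\begin{fact}[Ostrowski]\label{f:ost}
{\rm (See \cite[Corollary~2.7]{BDM}.)}
If $(u_n)_\nnn$ is a bounded sequence in $\RR^d$ and $u_n-u_{n+1}\to0$, then its
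set of cluster points is compact and connected.
\end{fact}

The next result, which is used only in Section~5, needs no assumption on
dimension or co-dimension. It is modelled on the theorem of Amemiya and Ando
\cite{AA} on random products of finitely many contractions. Here arbitrary
convex combinations are allowed at each step.

\begin{theorem}[a weak convergence principle]\label{t:weak}
Let $\mathcal L$ be a finite set of linear nonexpansive operators on $X$, and
suppose that $(\forall\nnn)$ $u_{n+1}\in\conv\{Lu_n\mid L\in\mathcal L\}$. Then
$(u_n)_\nnn$ converges weakly if and only if $u_n-u_{n+1}\rightharpoonup0$.
\end{theorem}
\begin{proof}
Necessity is clear, so assume that $u_n-u_{n+1}\rightharpoonup0$. Write
$u_{n+1}=\sum_L\lambda_{n,L}Lu_n$ as a convex combination. Then
\begin{equation}\label{e:var}
\sum_L\lambda_{n,L}\|Lu_n-u_{n+1}\|^2
=\sum_L\lambda_{n,L}\|Lu_n\|^2-\|u_{n+1}\|^2\leq\|u_n\|^2-\|u_{n+1}\|^2 .
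\end{equation}
For $w\in X$, set $I(w):=\{L\in\mathcal L\mid Lw=w\}$. Choose a weak cluster
point $z$ for which $I:=I(z)$ has the fewest elements, and set
$F:=\bigcap_{L\in I}\Fix L$ (with $F=X$ if $I=\varnothing$). Since
$\Fix L=\Fix L^*$, we have $P_FL=P_F$ for $L\in I$.

Suppose that $z'\neq z$ is another weak cluster point. Consider the weakly
continuous seminorm
\[
\nu(u):=|\scal{u}{z'-z}|+\sum_{L\notin I}|\scal{u-Lu}{z-Lz}| .
\]
Take $\rho\in\left]0,\nu(z'-z)\right[$ with $2\rho\leq\|z-Lz\|^2$ for all
$L\notin I$. Then
\begin{equation}\label{e:near}
\nu(u-z)\leq\rho\quad\Rightarrow\quad
(\forall L\notin I)\ \ \scal{u-Lu}{z-Lz}\geq\rho .
\end{equation}
Choose $k_j\to\infty$ with $u_{k_j}\rightharpoonup z$ and
$\nu(u_{k_j}-z)<\rho$. Let $l_j>k_j$ be the first index with
$\nu(u_{l_j}-z)>\rho$; it exists because $z'$ is a weak cluster point. For large
$j$, for $k_j\leq n<l_j$ and for $L\notin I$, \eqref{e:near} yields
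$\scal{u_{n+1}-Lu_n}{z-Lz}\geq\rho/2$. Thus $\|u_{n+1}-Lu_n\|$ is bounded away
from $0$ for these $n$ and $L$, and \eqref{e:var} gives
\[
\|P_F(u_{l_j}-u_{k_j})\|\leq
2\|u_0\|\sum_{k_j\leq n<l_j}\ \sum_{L\notin I}\lambda_{n,L}\to0 .
\]
Let $w$ be a weak cluster point of $(u_{l_j})$. Then $P_Fw=z$. Moreover,
$\nu(w-z)=\rho$ because $\nu(u_{l_j}-u_{l_j-1})\to0$. By \eqref{e:near},
$I(w)\subseteq I$, so $I(w)=I$ by minimality. Hence $w=P_Fw=z$, which
contradicts $\nu(w-z)=\rho$.
\end{proof}

\section{Asymptotic behaviour of averaged mappings}

In this section,
\begin{equation}
\boxed{X\text{ is finite-dimensional and $T$ is $\alpha$-averaged, where }
\alpha\in\left]0,1\right[.}
\end{equation}
This means that $T=(1-\alpha)\Id+\alpha R$ with $R$ nonexpansive, or
equivalently that
\begin{equation}\label{e:coco}
(\forall x,y\in X)\quad\|Dx-Dy\|^2\leq2\alpha\scal{Dx-Dy}{x-y}.
\end{equation}
We set $C:=\Fix(v+T)$, which may be empty.

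\begin{fact}\label{f:v}
{\rm (See \cite{BBR,BR} and \cite[Fact~3.4]{BDM}.)}
For every $x\in X$, we have $T^nx-T^{n+1}x\to v$. For every $y\in C$ and $\nnn$,
we have $T^ny=y-nv$.
\end{fact}

For convergence, \eqref{e:acute} is needed only near the tails of the orbits.

\begin{definition}
A vector $p\neq0$ is \emph{eventually acute} if for every $r>0$ there are
$\gamma\in\left]0,1\right]$ and $n_0\in\mathbb N$ such that \eqref{e:acute}
holds whenever $n\geq n_0$, $x,y\in\ball(T^n0;r)$ and $x-y\in\RR p$.
\end{definition}

Our plan is to show that a single such direction gives Fej\'er monotonicity in a
second norm, whose unit ball has a corner in that direction. Norms with corners
are also the tool behind the Lipschitz theory of polyhedral Skorokhod problems
\cite{DI}.

\begin{lemma}\label{l:step}
Let $p\in\Sph$ and $\gamma\in\left]0,1\right]$. Set
$\delta:=(1-\alpha)\gamma/4$ and
$\omega:=1-\delta\gamma\in\left[3/4,1\right[$. Let $N$ be a norm with
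$N\leq\|\cdot\|$ and $N(p)\leq\omega$. If $x-y\in\RR p$ and \eqref{e:acute}
holds, then
\[
N(Tx-Ty)+\delta\|Dx-Dy\|\leq\omega\|x-y\| .
\]
\end{lemma}
\begin{proof}
This is clear if $Dx=Dy$. Otherwise, after replacing $p$ by $-p$ if necessary,
write $x-y=sp$ and $Dx-Dy=s\tau e$, where $s,\tau>0$ and $e\in\Sph$. By
\eqref{e:acute} and \eqref{e:coco}, $\gamma\leq\scal ep$ and
$\tau\leq2\alpha\scal ep$. Hence
$t:=\max\{\tau,\gamma\}\leq(1+\alpha)\scal ep$, and
\[
\|p-te\|^2=1-t\big(2\scal ep-t\big)\leq1-4\delta t .
\]
Thus $N(p-te)\leq1-2\delta t\leq\omega-\delta t$. Since
$p-\tau e=(1-\tau/t)p+(\tau/t)(p-te)$, it follows that
$N(p-\tau e)\leq\omega-\delta\tau$. Now multiply by $s$.
\end{proof}

Let $\mathcal D$ be the linear space of sequences spanned by the orbit
differences. Its members have the form
\begin{equation}\label{e:w}
w_n=\sum_{i=1}^m t_iT^nx_i,\qquad\text{where }\sum_{i=1}^mt_i=0 .
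\end{equation}
They satisfy $w_n-w_{n+1}\to0$ by Fact~\ref{f:v}. Furthermore,
\begin{equation}\label{e:normconv}
\|w_n\|^2=-\sum_{i<j}t_it_j\|T^nx_i-T^nx_j\|^2\quad\text{converges.}
\end{equation}

\begin{proposition}\label{p:one}
If $(w_n)_\nnn\in\mathcal D$ has a cluster point $z\neq0$ that is eventually
acute, then $w_n\to z$.
\end{proposition}
\begin{proof}
After scaling, the positive $t_i$ in \eqref{e:w} sum to $1$. Take $r>0$ with
$r\geq\max_i\|x_i\|$, and set $p:=z/\|z\|$. Let $\gamma$ and $n_0$ belong to $p$
and the radius $5r$, and let $\omega$ be as in Lemma~\ref{l:step}. Define a norm
by
\[
N(u):=\min_{s\in\RR}\big(\omega|s|+\|u-sp\|\big).
\]
Then $\omega\|u\|+(1-\omega)d_{\RR p}(u)\leq N(u)\leq\|u\|$ and $N(p)=\omega$.
In particular,
\begin{equation}\label{e:corner}
N(u)=\omega\|u\|\quad\Leftrightarrow\quad u\in\RR p .
\end{equation}

Let $n\geq n_0$, let $a,b\in\ball(T^n0;r)$, and let $s$ attain the minimum for
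$u=a-b$. Then $|s|\leq4r$, so $b+sp\in\ball(T^n0;5r)$. By Lemma~\ref{l:step},
\begin{equation}\label{e:N}
\begin{aligned}
N(Ta-Tb)&\leq\|Ta-T(b+sp)\|+N\big(T(b+sp)-Tb\big)\\
&\leq\|a-b-sp\|+\omega|s|=N(a-b).
\end{aligned}
\end{equation}
This can be iterated, because $T$ maps $\ball(T^n0;r)$ into
$\ball(T^{n+1}0;r)$.

Next we use an inequality of Zarantonello \cite{Zar}. If $R$ is nonexpansive and
$a=\sum_i\lambda_iz_i$ is a convex combination, then
\begin{align*}
\Big\|Ra-\sum_i\lambda_iRz_i\Big\|^2
&=\sum_i\lambda_i\|Ra-Rz_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|Rz_i-Rz_j\|^2\\
&\leq\sum_{i<j}\lambda_i\lambda_j\big(\|z_i-z_j\|^2-\|Rz_i-Rz_j\|^2\big).
\end{align*}
Write $w_n=a_n-b_n$, where $a_n:=\sum_it_i^+T^nx_i$ and
$b_n:=\sum_it_i^-T^nx_i$ lie in $\ball(T^n0;r)$. With $R=T^k$ and $z_i=T^nx_i$,
the inequality shows that
\[
\varepsilon_n:=\sup_k\big(\|T^ka_n-a_{n+k}\|+\|T^kb_n-b_{n+k}\|\big)\to0 .
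\]
By \eqref{e:N}, $N(w_{n+k})\leq N(w_n)+\varepsilon_n$ for all $n\geq n_0$ and
all $k$. Hence $(N(w_n))_\nnn$ converges. In view of \eqref{e:normconv}, every
cluster point $z'$ satisfies $N(z')=N(z)=\omega\|z\|=\omega\|z'\|$. Thus
$z'=\pm z$ by \eqref{e:corner}, and Fact~\ref{f:ost} excludes $-z$.
\end{proof}

\begin{theorem}[divergence requires a continuum]\label{t:suff}
Let $Y$ be a linear subspace of $\operatorname{span}(\{v\}\cup(C-C))$. If some
orbit difference diverges, then there is a continuum
$K\subseteq\Sph\cap Y^\perp$ such that no vector in $K+Y$ is eventually acute.
\end{theorem}
\begin{proof}
Let $(u_n)_\nnn$ be a divergent orbit difference. By Fact~\ref{f:v}, every
$e\in Y$ is the limit of some $(w_n)_\nnn\in\mathcal D$. By \eqref{e:normconv}
and polarization, $\scal{u_n}{w_n}$ converges, and hence so does
$\scal{u_n}{e}$. Thus $P_Yu_n\to a$ for some $a\in Y$. Since $\|u_n\|$
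converges, Fact~\ref{f:ost} shows that the cluster set of $(u_n)_\nnn$ is
$a+\rho K$, where $\rho>0$ and $K\subseteq\Sph\cap Y^\perp$ is a continuum.

Let $q\in K$ and $e\in Y$. Choose $(w_n)_\nnn\in\mathcal D$ with
$w_n\to\rho e-a$. Then $(u_n+w_n)_\nnn\in\mathcal D$ diverges and has the
cluster point $\rho(q+e)\neq0$. By Proposition~\ref{p:one}, $q+e$ is not
eventually acute.
\end{proof}

\begin{corollary}\label{c:cases}
All orbit differences converge in each of the following cases:
\begin{enumerate}
\item The set of unit vectors that are not eventually acute contains no
continuum (for instance, it is countable).
\item $\operatorname{span}(\{v\}\cup(C-C))$ has co-dimension at most $1$.
\item $X=\RR^2$ and $v\neq0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $Y=\{0\}$. For (ii), take the whole span, so that
$\Sph\cap Y^\perp$ has at most two points. Item (iii) is a special case of (ii).
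\end{proof}

Item (ii) contains \cite[Theorems~3.10 and~3.11]{BDM}, and (iii) removes the
assumption $C\neq\varnothing$ from \cite[Corollary~3.12]{BDM}. When there are no
exceptional directions, we obtain a nonlinear counterpart of the bounded
variation theorems for products of finitely many matrices \cite{VEB} or relaxed
projectors \cite{GT}.

\begin{proposition}\label{p:length}
If every nonzero vector is acute, then there is $\kappa\geq0$ such that every
orbit difference $(u_n)_\nnn$ satisfies
$\sum_n\|u_n-u_{n+1}\|\leq\kappa\|u_0\|$.
\end{proposition}
\begin{proof}
For $p\in\Sph$, let $\delta_p$ and $\omega_p$ be as in Lemma~\ref{l:step}. Cover
$\Sph$ by finitely many open caps
$\{q\in\Sph\mid\scal q{p_i}>\omega_{p_i}\}$. Then the $p_i$ span $X$, and
\[
N(u):=\min\Big\{\sum_i\omega_{p_i}|s_i|\ \Big|\ \sum_is_ip_i=u\Big\}
\]
is a norm with $N(p_i)\leq\omega_{p_i}$. Its dual norm at $q$ is
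$\max_i|\scal q{p_i}|/\omega_{p_i}\geq\|q\|$, so $N\leq\|\cdot\|$. Join $y$ to
$x$ by the segments $s_ip_i$ of an optimal representation of $x-y$, and apply
Lemma~\ref{l:step} to each segment. With $\delta:=\min_i\delta_{p_i}$, this gives
$N(Tx-Ty)+\delta\|Dx-Dy\|\leq N(x-y)$. Telescoping yields the claim with
$\kappa=1/\delta$.
\end{proof}

The following example covers the conjecture on two balls in
\cite[Example~4.1]{BDM}.

\begin{example}
Let $A$ and $B$ be disjoint compact convex bodies in $\RR^d$, $d\geq2$, with
$C^2$ boundaries of positive curvature, and let $T=\frac12(\Id+R_BR_A)$. Then
$(T^nx+nv)_\nnn$ converges for every $x$.

Indeed, $v\neq0$ and $C\neq\varnothing$ by \cite{BCL}. Fix $r>0$. Uniformly for
$x\in\ball(T^n0;r)$, we have $x/n\to-v$ and $R_Ax/n\to v$. Outside $A$, the
projector $P_A$ is $C^1$. Its derivative at $x$ vanishes on the normal at $P_Ax$
and equals $(\Id+d_A(x)W)^{-1}$ on the tangent space, where $W$ is the shape
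operator (see \cite{Hol}). Hence $nP_A'(x)$ and $nP_B'(R_Ax)$ converge uniformly
to positive semidefinite matrices with kernel $\RR v$. Since $D=P_A-P_BR_A$, the
matrices $nD'(x)$ converge uniformly to the sum of these two limits. For a unit
vector $p\notin\RR v$, there is thus $\gamma>0$ with
$\scal{D'(x)p}{p}\geq\gamma\|D'(x)p\|$ on $\ball(T^n0;r)$ for all large $n$.
Integration along segments shows that $p$ is eventually acute. Now apply
Corollary~\ref{c:cases}(i) and Fact~\ref{f:v}.
\end{example}

\section{Sharpness of the condition}

We now show that every continuum of exceptional directions, however small or
irregular, can destroy convergence.

\begin{proposition}\label{p:ex}
Let $X=\RR^d$ and let $K\subseteq\Sph$ be a continuum. Then there is a proper
lower semicontinuous convex function $f$ such that $T=\operatorname{Prox}_f$ has
the following properties: $v=0$, every $p\notin\RR K$ is acute, and some orbit
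difference diverges.
\end{proposition}
\begin{proof}
The function $f$ will be a sum of terms that act one after another as the orbits
escape. The $k$th term nearly projects the orbit difference onto a line
$\RR q_k$, and these lines move slowly back and forth near $K$. The constant
$c>0$ and the constants implied by $\lesssim$ and $\asymp$ do not depend on the
points or on the parameters $q,\eta,j,k,m,n$ below.

\medskip\noindent\emph{Step 1: The directions.}
Note that $d\geq2$. Pick $q^*\in K$, and choose orthonormal coordinates in which
$q^*\perp\one:=(1,\dots,1)$. For $q\in\Sph$, set
\[
\Pi_q:=\Id-qq^{\mathsf T},\qquad
M_q:=\big(\tfrac32\one\one^{\mathsf T}+\tfrac14\Id\big)\Pi_q .
\]
Then $M_qq=0$ and $M_q^{\mathsf T}M_q\succeq\Pi_q/16$. The entries of $M_{q^*}$
lie in $[5/4,7/4]$. Take $\rho>0$ so small that
$K\not\subseteq\ball(q^*;\rho)$ and the entries of $M_q$ lie in $[1,9/5]$ for
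every $q\in Q:=\Sph\cap\ball(q^*;\rho)$.

For $j\geq1$, the set $\{q\in\Sph\mid d_K(q)<1/j\}$ is connected and open in
$\Sph$. It therefore contains a rectifiable path in $Q$ from $q^*$ to a point at
distance $\rho$ from $q^*$. Traverse this path forth and back, in steps so short
that their squared lengths sum to at most $2^{-j}$. Concatenation gives a
divergent sequence $(q_k)$ in $Q$, with all cluster points in $K$, such that
\begin{equation}\label{e:q}
\sum_k\|q_{k+1}-q_k\|^2<\infty .
\end{equation}

\medskip\noindent\emph{Step 2: The building block.}
Set $s(x):=\sum_ix_i$, $O:=\RR_{++}^d$, and
\[
O':=\{x\in O\mid\min_ix_i\geq s(x)/(18d^2)\},\qquad
\Gamma:=\{x\in\RR_+^d\mid(\forall i,j)\ x_i\leq2x_j\}.
\]
The set $\Gamma$ is a closed convex cone. On it $x_i\geq s(x)/(2d)$, so
$\Gamma\setminus\{0\}\subseteq O'$. Fix a convex $C^2$ function $\psi$ with
$\psi(t)=1$ for $t\leq1/2$ and $\psi(t)=t$ for $t\geq2$. For $x\in O$ and
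$q\in Q$, define
\[
h(x):=\sum_i\frac1{x_i},\qquad g_q(x):=9d\,h(M_qx),\qquad
F_q:=h\,\psi(g_q/h)\geq h .
\]
We claim the following, where $s=s(x)$.
\begin{itemize}
\item[(a)] On $O$, we have $\nabla^2F_q\succeq cs^{-3}\Pi_q$ and
$\nabla^2h\succeq2s^{-3}\Id$.
\item[(b)] On $O'$, we have $\|\nabla^2F_q\|+\|\nabla^2h\|\lesssim s^{-3}$. On
$O\setminus O'$, both Hessians are diagonal.
\item[(c)] If $x\in\Gamma\setminus\{0\}$ and $0\leq\eta\leq1/10$, then
$\nabla^2F_q(x)q=0$, and $w:=-\nabla(F_q+\eta h)(x)$ satisfies $w\in\Gamma$ and
$s(w)\asymp s^{-2}$.
\end{itemize}
The coordinates of $M_qx$ lie in $[s,2s]$. Hence
$9d^2/(2s)\leq g_q\leq9d^2/s$ and
$\nabla^2g_q\succeq18d(2s)^{-3}\Pi_q/16$. The function
$(a,b)\mapsto b\psi(a/b)$ is convex on $\RR_{++}^2$. With $t=a/b$, its partial
derivatives are $\psi'(t)$ and $\psi(t)-t\psi'(t)$. They are nonnegative, and
their sum is at least $\psi(t)/2\geq1/2$ for $t\leq2$ and equals $1$ for
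$t\geq2$. The chain rule now gives (a).

The bound in (b) holds because the Hessians are continuous in $(q,x)$ and
homogeneous of degree $-3$ in $x$, while $Q\times\{x\in O'\mid s(x)=1\}$ is
compact. On the open set $O\setminus O'$, we have $h>18d^2/s\geq2g_q$, so
$F_q=h$. This proves (b).

On $\Gamma\setminus\{0\}$, we have $2h\leq4d^2/s<g_q$. Thus $F_q=g_q$ near $x$,
and $\nabla^2F_q(x)q=0$. Put
$\beta:=9d\sum_i(M_qx)_i^{-2}\in[9d^2/(4s^2),9d^2/s^2]$. The coordinates of
$-\nabla g_q(x)$ lie in $[\beta,9\beta/5]$. Those of $-\eta\nabla h(x)$ lie in
$[0,2d^2/(5s^2)]\subseteq[0,\beta/5]$. This proves (c).

\medskip\noindent\emph{Step 3: The scales and the function.}
Fix an integer $m\geq2$, to be chosen large in Step~5. From now on, $j,k\geq m$.
Set $a_k:=2^{-k^3}$, and choose recursively
\[
r_k\geq\max\{3d,1/a_{k+1}\},\qquad b_k:=2^kr_k,\qquad r_{k+1}\geq2^kb_k^2 .
\]
On $\RR_+$, define functions and measures by
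\[
\varphi_k(t):=\frac{a_kb_k^2}{(t+b_k)^2},\qquad\varphi:=\sum_k\varphi_k\leq1,
\qquad\mu_k(I):=\int_I\frac{|\varphi_k'(t)|}{\varphi(t)}\,dt .
\]
On $[r_k,r_{k+1}]$, we have
$\varphi(t)\geq\varphi_{k+1}(t)\geq a_{k+1}/4\geq1/(4t)$. Using
$\varphi\geq\varphi_k$ for the first estimate and $\varphi(t)\geq1/(4t)$ for the
second, we get
\[
\mu_k([0,2r_k])\leq2\log(1+2^{1-k})\leq4\cdot2^{-k},\qquad
\mu_k(\left[r_{k+1},\infty\right[)\leq8b_k^2/r_{k+1}\leq8\cdot2^{-k}.
\]
For $t\geq r_k$, we have $\sum_{j<k}\varphi_j(t)\leq1/r_k\leq a_{k+1}$ and
$\sum_{j>k}\varphi_j(t)\leq2a_{k+1}$. Therefore
\[
\mu_k(\left[r_k,\infty\right[)
\geq\int_{r_k}^\infty\frac{|\varphi_k'|}{\varphi_k+3a_{k+1}}
\geq\log\frac{a_k}{12a_{k+1}}\geq2k^2 .
\]
With $J_k:=[2r_k,r_{k+1}]$, we conclude that
\begin{equation}\label{e:mu}
\mu_k(\RR_+\setminus J_k)\leq12\cdot2^{-k}\qquad\text{and}\qquad
k^2\leq\mu_k(J_k)<\infty .
\end{equation}

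Choose $\eta_k\in\left]0,1/10\right]$ with $\eta_k\mu_k(\RR_+)\leq2^{-k}$. Set
$G_k:=F_{q_k}+\eta_kh$ and $e_k:=(b_k/d)\one$. Define
\[
f(x):=\sum_ka_kb_k^2\big(G_k(x+e_k)-G_k(e_k)\big)\quad\text{for }x\in U:=O-e_m,
\]
and $f:=+\infty$ elsewhere. On any ball about $0$, we have $x+e_k\in\Gamma$ and
$s(x+e_k)\geq b_k/2$ for large $k$. By (b) and (c), the first two derivatives of
the $k$th term are then $O(a_k)$. So $f$ is convex and $C^2$ on $U$. At boundary
points of $U$, the first term tends to $+\infty$ while the sum of the others is
continuous. Hence $f$ is lower semicontinuous, and
$T:=\operatorname{Prox}_f=(\Id+\nabla f)^{-1}\colon X\to U$ is $C^1$.

\medskip\noindent\emph{Step 4: Every unit vector $p\notin\RR K$ is acute.}
Since the cluster points of $(q_k)$ lie in $K$ and each $\eta_k$ is positive,
$\inf_k(\|\Pi_{q_k}p\|^2+\eta_k)>0$. By (a) and (b), there is thus $\theta>0$
such that every matrix $B=\nabla^2G_k(x)$ is diagonal or satisfies
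$\scal{Bp}{p}\geq\theta\|B\|$. The latter property is preserved by sums and
positive multiples. Hence every Hessian of $f$ can be written as
\[
H=\Lambda+B,\qquad\Lambda\succeq0\text{ diagonal},\quad B\succeq0,\quad
\scal{Bp}{p}\geq\theta\|B\| .
\]
Set $\Psi(H):=\Id-(\Id+H)^{-1}$, so that $D'(x)=\Psi(\nabla^2f(Tx))$. Inversion
reverses the order of positive definite matrices. Thus
$\Psi(H)\succeq\Psi(\Lambda)$ and $\Psi(H)\succeq\Psi(B)\succeq B/(1+\|B\|)$.
Together with the resolvent identity, this gives
\[
\|\Psi(H)-\Psi(\Lambda)\|\leq\min\{1,\|B\|\}\leq\frac{2\|B\|}{1+\|B\|}
\leq\frac2\theta\scal{\Psi(H)p}{p}.
\]
As $\Psi(\Lambda)\succeq0$ is diagonal,
$\|\Psi(\Lambda)p\|\leq\kappa\scal{\Psi(\Lambda)p}{p}$, where
$\kappa:=\max\{1/|p_i|\mid p_i\neq0\}$. Altogether,
$\|D'(x)p\|\leq(\kappa+2/\theta)\scal{D'(x)p}{p}$ for all $x$. Integration along
segments parallel to $p$ yields \eqref{e:acute}.

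\medskip\noindent\emph{Step 5: A divergent orbit difference.}
If $x\in\Gamma$, then by (c) the continuous mapping $z\mapsto x-\nabla f(z)$
sends $\Gamma$ into a bounded subset of $\Gamma$. By Brouwer's theorem it has a
fixed point, which must be $Tx$. So $T(\Gamma)\subseteq\Gamma$.

The points $y_0:=(r_m/d)\one$ and $x_0:=y_0+q_m$ lie in $\Gamma$. Let $(y_n)$
and $(x_n)$ be their orbits, and set $u_n:=x_n-y_n$ and $s_n:=s(y_n)$. Then
$\|u_n\|\leq1$. By (c),
\[
y_n-y_{n-1}=-\nabla f(y_n)\in\Gamma\qquad\text{and}\qquad
s_n-s_{n-1}\asymp\varphi(s_n).
\]
Since $\varphi$ is positive and decreases to $0$, we get $s_n\to\infty$ and
$y_n-y_{n-1}\to0$. In particular, $v=0$.

On subintervals of $\RR_+$ of bounded length, $|\varphi_k'|$ and $\varphi$
change by bounded factors. For $z\in[y_n,x_n]\subseteq\Gamma$ we have
$|s(z)-s_n|\leq\sqrt d$, and hence
\begin{equation}\label{e:size}
a_kb_k^2\,s(z+e_k)^{-3}=\tfrac12|\varphi_k'(s(z))|\asymp\mu_k([s_{n-1},s_n]).
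\end{equation}
Also, $u_n=(\Id+H_n)^{-1}u_{n-1}$, where $H_n$ is the mean of $\nabla^2f$ over
$[y_n,x_n]$.

Let $n_k$ be the first index with $s_{n_k}\geq r_k$; thus $n_m=0$. If $m$ is
large, then $s_{n_k}\leq2r_k$ for all $k$, and so
$I_k:=[s_{n_k},s_{n_{k+1}}]\supseteq J_k$. For $n_k<n\leq n_{k+1}$, split
$H_n=B_n+R_n$, where $B_n$ is the contribution of $F_{q_k}$ to the $k$th term.
Both matrices are positive semidefinite. By (a)--(c) and \eqref{e:size},
\[
B_nq_k=0,\quad B_n\succeq c\,\mu_k([s_{n-1},s_n])\Pi_{q_k},\quad
\|R_n\|\lesssim\Big(\eta_k\mu_k+\sum_{j\neq k}\mu_j\Big)([s_{n-1},s_n]),
\]
after decreasing $c$ if necessary. The product of the matrices $(\Id+B_n)^{-1}$
over these $n$ fixes $q_k$. It maps $\{q_k\}^\perp$ into itself with norm at most
$(1+c\mu_k(I_k))^{-1}\lesssim k^{-2}$. Moreover,
$\|(\Id+H_n)^{-1}-(\Id+B_n)^{-1}\|\leq\|R_n\|$, and all these inverses are
nonexpansive. With $t_k:=\scal{u_{n_k}}{q_k}$, we obtain
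\[
\varepsilon_k:=\|u_{n_{k+1}}-t_kq_k\|
\lesssim k^{-2}+2^{-k}+\sum_{j\neq k}\mu_j(I_k).
\]
The intervals $I_k$ have disjoint interiors, so
$\sum_k\sum_{j\neq k}\mu_j(I_k)\leq\sum_j\mu_j(\RR_+\setminus J_j)$. By
\eqref{e:mu}, $\sum_k\varepsilon_k\lesssim1/m$.

Finally, $t_m=1$, $|t_k|\leq1$, and
\[
t_{k+1}\geq t_k\scal{q_k}{q_{k+1}}-\varepsilon_k
\geq t_k-\tfrac12\|q_{k+1}-q_k\|^2-\varepsilon_k .
\]
By \eqref{e:q}, we can take $m$ so large that $t_k\geq1/2$ for all $k$. Since
$u_{n_{k+1}}-t_kq_k\to0$ and $(q_k)$ is a divergent sequence of unit vectors,
$(u_n)_\nnn$ diverges.
\end{proof}

Combining the two halves gives our main result.

\begin{theorem}[the admissible exceptional sets]\label{t:main}
Let $X$ be finite-dimensional, let $v\in X$, and let $E\subseteq X$ satisfy
$0\in E=\RR E$. Set
\[
E_v:=\{q\in\Sph\mid q\perp v\text{ and }q+\RR v\subseteq E\}.
\]
Then the following are equivalent:
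\begin{enumerate}
\item $E_v$ contains no continuum.
\item For every averaged mapping with minimal displacement vector $v$ for which
all $p\notin E$ are eventually acute, all orbit differences converge.
\item For every proximal mapping with minimal displacement vector $v$ for which
all $p\notin E$ are acute, all orbit differences converge.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Apply Theorem~\ref{t:suff} with $Y=\RR v$.
(ii)$\Rightarrow$(iii): Proximal mappings are averaged.

(iii)$\Rightarrow$(i): Suppose that $K\subseteq E_v$ is a continuum. Apply
Proposition~\ref{p:ex} in $Z:=\{v\}^\perp$ to obtain
$T_0=\operatorname{Prox}_f$. Let $T$ be the proximal mapping of
$f\circ P_Z+\scal v\cdot$. Then $\Id-T=(\Id-T_0)P_Z+v$. So $T$ has minimal
displacement vector $v$, and it inherits the divergent orbit difference of
$T_0$. Let $p\notin E$. If $P_Zp=0$, then $\Id-T$ is constant along $p$, and $p$
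is acute. Otherwise $P_Zp\notin\RR K$, by the definition of $E_v$. Then $P_Zp$ is
acute for $T_0$ with some constant $\gamma$, and $p$ is acute for $T$ with
constant $\gamma\|P_Zp\|/\|p\|$. Thus (iii) fails.
\end{proof}

\begin{remark}
Take $E=X$. Then Theorem~\ref{t:main} says that averagedness alone guarantees
convergence exactly when $\dim\{v\}^\perp\leq1$. In particular,
\cite[Theorem~3.10]{BDM} already fails for proximal mappings of the plane.
\end{remark}

\begin{remark}
Theorem~\ref{t:main} characterizes the exceptional sets that guarantee
convergence; it does not give a necessary condition for an individual mapping.
The projector onto a disc in $\RR^2$ has no eventually acute direction, yet its
orbits converge. Note also that our divergent examples have
$\Fix(v+T)=\varnothing$, because the orbits of $T_0$ are unbounded.
\end{remark}

\section{Splitting methods}

In this section, $X$ is again an arbitrary real Hilbert space. A finite set
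$\mathcal L$ of linear nonexpansive operators is a \emph{model} of $T$ if
\begin{equation}
(\forall x,y\in X)\quad Tx-Ty\in\conv\{L(x-y)\mid L\in\mathcal L\}.
\end{equation}
The model is \emph{averaged} if each of its members is. Compositions and convex
combinations of mappings with models are modelled by the corresponding
compositions and convex combinations of members. In particular, these operations
preserve the existence of an averaged model.

\begin{theorem}\label{t:model}
Suppose that $T$ has a model, and let $(u_n)_\nnn$ be an orbit difference. Then
the following hold:
\begin{enumerate}
\item $(u_n)_\nnn$ converges weakly if and only if
$u_n-u_{n+1}\rightharpoonup0$.
\item If the model is averaged, then $(u_n)_\nnn$ converges weakly.
\item If the model is averaged and $X$ is finite-dimensional, then
$\sum_n\|u_n-u_{n+1}\|\leq\kappa\|u_0\|$, where $\kappa$ does not depend on the
starting points.
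\end{enumerate}
\end{theorem}
\begin{proof}
(i): Theorem~\ref{t:weak}.

(ii): The members of $\mathcal L$ are $\alpha$-averaged for a common $\alpha$.
By convexity,
\[
\|Tx-Ty\|^2+\tfrac{1-\alpha}{\alpha}\|Dx-Dy\|^2\leq\|x-y\|^2 .
\]
Thus $T$ is averaged and $\sum_n\|u_n-u_{n+1}\|^2<\infty$. Now use (i).

(iii): Let $p\in\Sph$. For each $L\in\mathcal L$, either $Lp=p$ or
$\scal{p-Lp}{p}>0$. So there is $\gamma\in\left]0,1\right]$ with
$\scal{p-Lp}{p}\geq\gamma\|p-Lp\|$ for all $L\in\mathcal L$. This inequality
passes to convex combinations, so $p$ is acute. Apply
Proposition~\ref{p:length}.
\end{proof}

Item (i) is an analogue, without fixed points, of \cite[Theorem~1.2]{BBR}. Item
(iii) could also be derived from the matrix results in \cite{VEB}. A first
consequence is that problems P1 and P2 of \cite{BDM} have positive answers.

\begin{corollary}
If $X=\RR$ and $\Fix T=\varnothing$, then all orbit differences converge.
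\end{corollary}
\begin{proof}
The set $\{\Id,-\Id\}$ is a model of $T$. The function $D$ is continuous,
nondecreasing and nowhere zero, say $D>0$. Then all orbits tend to $-\infty$,
where $D$ has a finite limit. Hence $DT^nx-DT^ny\to0$, and
Theorem~\ref{t:model}(i) applies.
\end{proof}

Call a maximally monotone operator $A$ on $X$ \emph{monotropic} if
\begin{equation}
Ax=Mx+\sum_{i=1}^mA_i(\scal{a_i}{x})\,a_i ,
\end{equation}
where $M$ is maximally monotone with affine graph, each $a_i\in X$, and each
$A_i\colon\RR\rightrightarrows\RR$ is monotone. Examples are the normal cone
operators of closed affine subspaces and of nonempty polyhedra, and the
subdifferentials of all proper lower semicontinuous separable convex functions
on $\RR^d$. The next lemma extends a known property of weighted least squares
solutions \cite{BT}.

\begin{lemma}\label{l:res}
If $A$ is monotropic, then $J_A$ has a model consisting of firmly nonexpansive
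operators.
\end{lemma}
\begin{proof}
Let $Q$ be the linear part of the affine firmly nonexpansive mapping $J_M$. For
$h\in[0,\infty]^m$ and $u\in X$, consider the following linear system in
$(p,t)\in X\times\RR^m$:
\begin{equation}\label{e:sys}
p=Q\Big(u-\sum_it_ia_i\Big),\qquad t_i=h_i\scal{a_i}{p}\quad(1\leq i\leq m).
\end{equation}
For $h_i=\infty$, the $i$th equation means $\scal{a_i}{p}=0$. Every solution
satisfies $\|p\|^2\leq\scal pu-\sum_it_i\scal{a_i}p\leq\scal pu$. So, once
solvability is known, $Q_hu:=p$ defines a linear firmly nonexpansive operator.

Suppose that $m=1$, and set $\beta:=\scal{Qa_1}{a_1}$. If $\beta=0$, then
$Qa_1=Q^*a_1=0$, because $Q$ and $Q^*$ are firmly nonexpansive. In this case
$Q_h=Q$. If $\beta>0$, then \eqref{e:sys} is solved by
\[
Q_hu=Qu-\frac{h}{1+h\beta}\scal{a_1}{Qu}Qa_1 ,
\]
where the fraction is $1/\beta$ for $h=\infty$. In both cases, $Q_h$ lies on the
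segment $[Q_0,Q_\infty]$.

For general $m$, fix $i$ and eliminate the other $m-1$ unknowns $t_j$ by
induction. What remains is a system with $m=1$, in which $Q$ is replaced by
another linear firmly nonexpansive operator. Hence $Q_h$ exists, and it lies
between the two operators obtained by changing $h_i$ to $0$ and to $\infty$.
Doing this for each $i$ shows that
$Q_h\in\conv\{Q_{h'}\mid h'\in\{0,\infty\}^m\}$.

Finally, $J_Ax=J_M(x-\sum_i\xi_ia_i)$ for some
$\xi_i\in A_i(\scal{a_i}{J_Ax})$, and likewise for $y$. Thus $u:=x-y$ and
$p:=J_Ax-J_Ay$ satisfy $p=Q(u-\sum_it_ia_i)$ with $t_i\scal{a_i}{p}\geq0$. This
is \eqref{e:sys} for a suitable $h$.
\end{proof}

\begin{corollary}
Let $A$ and $B$ be monotropic, and let $T$ be one of the following:
\begin{enumerate}
\item The Douglas--Rachford operator
$(1-\lambda)\Id+\lambda(2J_B-\Id)(2J_A-\Id)$, where $0<\lambda<1$.
\item The primal-dual hybrid gradient operator
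\[
(x,z)\mapsto\big(x^+,\,J_{\sigma B}(z+\sigma W(2x^+-x))\big),\qquad
x^+:=J_{\tau A}(x-\tau W^*z),
\]
where $B$ acts on a Hilbert space $Z$, $W\colon X\to Z$ is bounded and linear,
$\sigma,\tau>0$, and $\sigma\tau\|W\|^2<1$.
\end{enumerate}
Then all orbit differences of $T$ converge weakly, whether or not $T$ has
ordinary or generalized fixed points. In finite dimensions, they have finite
length.
\end{corollary}
\begin{proof}
(i): By Lemma~\ref{l:res}, both reflected resolvents have models. So $T$ has an
averaged model, and Theorem~\ref{t:model} applies.

(ii): Set $\mathbf A(x,z):=(Ax+W^*z)\times(Bz-Wx)$ and
$G(x,z):=(x/\tau-W^*z,\,z/\sigma-Wx)$. As in \cite{HY}, $T$ is the resolvent of
$G^{-1}\mathbf A$. The operator $\mathbf A$ is monotropic. Replacing its affine
part $M$ by $G^{-1}M$ and its vectors $a_i$ by $G^{-1}a_i$, we see that
$G^{-1}\mathbf A$ is monotropic for the equivalent inner product
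$\scal{G\,\cdot}{\cdot}$. Apply Lemma~\ref{l:res} and Theorem~\ref{t:model} with
this inner product.
\end{proof}

\section{Open problems}

\begin{itemize}
\item[\textbf{Q1:}] For $v\neq0$, which exceptional sets guarantee convergence
within the class of averaged mappings with $\Fix(v+T)\neq\varnothing$?
\item[\textbf{Q2:}] Is there a condition on directions in Hilbert space that
yields both Theorem~\ref{t:suff} and Theorem~\ref{t:model}(ii)?
\item[\textbf{Q3:}] Can the convergence in Theorem~\ref{t:model}(ii) fail to be
strong?
\end{itemize}

\end{document}
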